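# A short proof of the convergence rate and the sequential convergence of the smoothing accelerated proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Wu proved that their smoothing accelerated proximal gradient (SAPG) algorithm, with extrapolation $\frac{k-1}{k+\alpha-1}$ and $\alpha>3$, has the rate $o(\ln^\sigma k/k)$ on the objective values, and that its iterates converge to a minimizer. We give a short, self-contained proof of both results. One energy inequality produces a subsequence along which the rescaled objective gap and the rescaled velocity tend to zero. The energy anchored at a cluster point of this subsequence must then tend to zero, and the two results are read off from two of its terms. The argument also covers the inexact algorithm under the original condition on the errors, and it is valid for every $\alpha>2$.

## 1 Introduction

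Consider the composite convex problem
$$
\min_{x\in\mathcal X}\ f(x):=c(x)+g(x). \tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $c:\mathbb R^n\to\mathbb R$ is convex and continuous on $\mathcal X$, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Neither function needs to be differentiable. We suppose that the optimal value is finite and attained. For $\vartheta>0$ we write
$$
\operatorname{prox}_{\vartheta g}(y):=\arg\min_{x\in\mathcal X}\Big\{\vartheta g(x)+\tfrac12\|x-y\|^2\Big\}.
$$

When $c$ has a Lipschitz gradient, the accelerated methods of Nesterov [13] and of Beck and Teboulle [4] have the rate $O(1/k^2)$. For the extrapolation $\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, convergence of the iterates was shown in [8, 1], and Attouch and Peypouquet [3] obtained the rate $o(1/k^2)$. A nonsmooth $c$ can be replaced by a smooth approximation, with a fixed parameter [14] or a vanishing one [18]. Bian and Wu [5] combined these two lines of work in the SAPG algorithm. They established the rate $o(\ln^\sigma k/k)$ for $\sigma\in(\frac12,1]$, the convergence of the iterates, and the stability of both properties under gradient errors.

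The proof in [5] follows [3] and has several stages. A first energy gives summability of the weighted objective gaps. A second energy is then shown to converge, and a summability estimate for the velocities identifies its limit. Finally, convergence of the iterates comes from a second-order recursion for $\|x^k-x^*\|^2$, a lemma on such recursions, and Opial's lemma.

More recently, Jang and Ryu [12] proved convergence of the iterates of Nesterov's method by subtracting the energies at two cluster points and applying an averaging lemma; see also [7, 16]. This offers a substitute for the last stage, but does not by itself give a little-$o$ rate. The analyses closest to ours are those of He, Huang, Xiao and Fang [10, 11] for primal-dual methods with differentiable objectives. They work with one energy, prove convergence of the whole sequence or trajectory first, and then use it to derive the little-$o$ rates.

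In this paper, all the stages after the first energy estimate are replaced by a single observation. Up to a constant factor, the energy anchored at a minimizer $z$ is at most $k$ times its own dissipation plus $\|x^k-z\|^2$. The dissipation is summable, so the first quantity tends to zero along a subsequence. The second does too, after a further extraction, if $z$ is chosen as a cluster point of that subsequence. Since the energy converges, its limit is zero. No second energy, second-order recursion, averaging lemma or comparison of cluster points is needed.

The ingredients are not new. Energies of the form we use appear in [1, 6, 10], and the shifted gap $W_k$ is that of [5]. Testing the proximal inequality at a convex combination is standard, see [8]. Anchoring at a cluster point is the classical device for quasi-Fejér sequences [9], and subsequences with small rescaled velocity occur in the appendix of [12], where they serve to compare two cluster points. Our contribution is to combine these ingredients so that the rate and the convergence of the iterates are obtained in one step.

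Section 2 states the assumptions on the smoothing function. Section 3 recalls the algorithm and proves Theorems 3.1–3.3 of [5], with the same numbering. Section 4, which the proofs do not use, shows that a domain condition left implicit in [5] cannot be dropped.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm. We put $f^*:=\min_{\mathcal X}f$ and $S:=\arg\min_{\mathcal X}f$. Gradients are taken with respect to $x$.

## 2 Preliminary results and an example

Let $\mathcal D\supseteq\mathcal X$ be a convex set containing the extrapolated points $y^k$ of the algorithm below. Both $\mathbb R^n$ and $\{2x-x':x,x'\in\mathcal X\}$ are such sets.

**Definition 2.1.** A function $\tilde c:\mathbb R^n\times(0,\infty)\to\mathbb R$ is a *smoothing function* of $c$ if there are constants $\kappa,L>0$ such that:

- (i) each $\tilde c(\cdot,\mu)$ is continuously differentiable, and $\tilde c(x,\mu)\to c(x)$ as $\mu\downarrow0$ for $x\in\mathcal X$;
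- (ii) $|\tilde c(x,\mu)-\tilde c(x,\nu)|\le\kappa|\mu-\nu|$ for $x\in\mathcal X$ and $\mu,\nu>0$;
- (iii) on $\mathcal D$, each $\tilde c(\cdot,\mu)$ is convex and has an $L\mu^{-1}$-Lipschitz gradient.

**Remark 2.1.** Definition 2.1 of [5] also asks for gradient consistency, which we do not need. It states (iii) on $\mathcal X$ only, but the proofs of Lemmas 3.1 and 3.2 in [5] apply the descent inequality and the gradient inequality at $y^k$, which may lie outside $\mathcal X$. We use (iii) outside $\mathcal X$ for exactly these two inequalities. With (iii) on $\mathcal X$ alone, the convergence results are false; see Section 4. A variant of the method that avoids infeasible points is given in [15].

By (ii), the function $\mu\mapsto\tilde c(x,\mu)+\kappa\mu$ is nondecreasing and $2\kappa$-Lipschitz. By (i), its limit at $0$ is $c(x)$. Hence
$$
c(x)\le\tilde c(x,\nu)+\kappa\nu\le\tilde c(x,\mu)+\kappa\mu\le c(x)+2\kappa\mu,
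\qquad x\in\mathcal X,\ \ 0<\nu\le\mu. \tag{2}
$$

**Example 2.1.** Let $c(x)=\|Ax-q\|_1$ with $A\in\mathbb R^{m\times n}$. Replace each absolute value $|\xi|$ by $\frac{\xi^2}{2\mu}+\frac\mu2$ when $|\xi|\le\mu$, as in [5]. Then Definition 2.1 holds with $\mathcal D=\mathbb R^n$, $\kappa=m/2$ and any positive $L\ge\|A\|^2$.

## 3 SAPG algorithm and convergence analysis

### 3.1 SAPG algorithm

The following is the algorithm of [5], except that $\alpha>3$ is relaxed to $\alpha>2$.

**Algorithm 1 (SAPG).** Fix $x^{-1}=x^0\in\mathcal X$, $\mu_0,\gamma_0>0$, $\eta\in(0,1)$, $\alpha>2$ and $\sigma\in(\frac12,1]$. For $k=0,1,\dots$, do the following.

*Step 1.* Put
$$
y^k=x^k+\frac{k-1}{k+\alpha-1}(x^k-x^{k-1}),\qquad
\mu_{k+1}=\frac{\mu_0}{(k+\alpha-1)\ln^\sigma(k+\alpha-1)}. \tag{3}
$$

*Step 2.* Let $\gamma_{k+1}$ be the first of $\gamma_k,\eta\gamma_k,\eta^2\gamma_k,\dots$ for which, with $s=\gamma_{k+1}\mu_{k+1}$, the point
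$$
x^{k+1}=\operatorname{prox}_{sg}\big(y^k-s\nabla\tilde c(y^k,\mu_{k+1})\big) \tag{4}
$$
satisfies
$$
\tilde c(x^{k+1},\mu_{k+1})\le\tilde c(y^k,\mu_{k+1})+\langle\nabla\tilde c(y^k,\mu_{k+1}),x^{k+1}-y^k\rangle+\frac1{2s}\|x^{k+1}-y^k\|^2. \tag{5}
$$

By the Lipschitz bound in Definition 2.1(iii), (5) holds whenever $\gamma_{k+1}\le L^{-1}$. Thus Step 2 terminates, and $\{\gamma_k\}$ is nonincreasing and bounded below by $\underline\gamma:=\min\{\gamma_0,\eta L^{-1}\}$. Also, $x^k\in\mathcal X\cap\operatorname{dom}g$ for $k\ge1$.

### 3.2 Some basic estimates

For $k\ge1$, set
$$
t_k:=k+\alpha-2,\qquad \lambda_k:=2\gamma_k\mu_kt_k=\frac{2\gamma_k\mu_0}{\ln^\sigma t_k},\qquad d^k:=x^k-x^{k-1},
$$
$$
F_k(x):=\tilde c(x,\mu_k)+\kappa\mu_k+g(x)-f^*,\qquad W_k:=F_k(x^k).
$$
The sequences $\{\mu_k\}_{k\ge1}$ and $\{\lambda_k\}_{k\ge1}$ are positive and nonincreasing. From (2) we get
$$
0\le f-f^*\le F_{k+1}\le F_k\le f-f^*+2\kappa\mu_k\quad\text{on }\mathcal X. \tag{6}
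$$
We begin with the usual inequality for a proximal gradient step.

**Lemma 3.1.** *For $k\ge0$ and $w\in\mathcal X\cap\operatorname{dom}g$,*
$$
2\gamma_{k+1}\mu_{k+1}\big(W_{k+1}-F_{k+1}(w)\big)\le\|y^k-w\|^2-\|x^{k+1}-w\|^2. \tag{7}
$$

*Proof.* Let $s=\gamma_{k+1}\mu_{k+1}$. By (4), $x^{k+1}$ minimizes over $\mathcal X$ the $s^{-1}$-strongly convex function
$$
Q(x):=\tilde c(y^k,\mu_{k+1})+\langle\nabla\tilde c(y^k,\mu_{k+1}),x-y^k\rangle+\frac1{2s}\|x-y^k\|^2+g(x)+\kappa\mu_{k+1}-f^*.
$$
Hence $Q(x^{k+1})+\frac1{2s}\|x^{k+1}-w\|^2\le Q(w)$. Now $Q(x^{k+1})\ge W_{k+1}$ by (5), and $Q(w)\le F_{k+1}(w)+\frac1{2s}\|y^k-w\|^2$ by the convexity of $\tilde c(\cdot,\mu_{k+1})$. ∎

Put $b:=\alpha/2$ and $\delta:=b-1>0$, so that $t_k=k+2\delta$ and $t_{k+1}=(k+\delta)+b$. For $z\in S$ and $k\ge1$, write $u^k:=(k-1)d^k+b(x^k-z)$. Define the energy and the dissipation by
$$
E_k(z):=(k+\delta)\lambda_kW_k+\|u^k\|^2+b\delta\|x^k-z\|^2,\qquad
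D_k:=\lambda_kW_k+(k-1)\|d^k\|^2. \tag{8}
$$
All the terms are nonnegative, and $D_k$ does not depend on $z$.

**Proposition 3.1.** *Let $r_k:=\alpha\kappa\lambda_{k+1}\mu_{k+1}$. For $z\in S$ and $k\ge1$,*
$$
E_{k+1}(z)+\delta D_{k+1}\le E_k(z)+r_k. \tag{9}
$$
*Consequently:*

- (i) *$E_k(z)$ has a finite limit for every $z\in S$;*
- (ii) *$\sum_{k\ge1}D_k<\infty$.*

*Proof.* Take the convex combination $w:=\big((k+\delta)x^k+bz\big)/t_{k+1}$. The convexity of $F_{k+1}$ and (6) give
$$
t_{k+1}F_{k+1}(w)\le(k+\delta)W_k+\alpha\kappa\mu_{k+1}.
$$
By the definitions of $y^k$ and $w$,
$$
t_{k+1}(y^k-w)=u^k,\qquad t_{k+1}(x^{k+1}-w)=u^{k+1}+\delta d^{k+1}.
$$
Multiplying (7) by $t_{k+1}^2$ and using $\lambda_{k+1}\le\lambda_k$, we therefore obtain
$$
(k+1+2\delta)\lambda_{k+1}W_{k+1}+\|u^{k+1}+\delta d^{k+1}\|^2\le(k+\delta)\lambda_kW_k+\|u^k\|^2+r_k.
$$
This implies (9), because
$$
\begin{aligned}
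\|u^{k+1}+\delta d^{k+1}\|^2-\|u^{k+1}\|^2
&\ge2\delta k\|d^{k+1}\|^2+2b\delta\langle x^{k+1}-z,d^{k+1}\rangle\\
&\ge\delta k\|d^{k+1}\|^2+b\delta\big(\|x^{k+1}-z\|^2-\|x^k-z\|^2\big).
\end{aligned}
$$

Since $r_k=O\big(1/(k\ln^{2\sigma}k)\big)$ and $2\sigma>1$, we have $\sum r_k<\infty$. By (9), the nonnegative sequence $E_k(z)+\sum_{j\ge k}r_j$ decreases by at least $\delta D_{k+1}$ at step $k$. This gives (i) and (ii). ∎

### 3.3 Convergence rate for the objective values

**Theorem 3.1.** *For the SAPG algorithm, there is $\bar x\in S$ such that $E_k(\bar x)\to0$. Moreover,*
$$
\lim_{k\to\infty}(k+\alpha-2)\ln^{-\sigma}(k+\alpha-1)\,\big(f(x^k)-f^*\big)=0 \tag{10}
$$
*and*
$$
\liminf_{k\to\infty}\,(k+\alpha-2)\ln^{1-\sigma}(k+\alpha-2)\,\big(f(x^k)-f^*\big)=0. \tag{11}
$$

*Proof.* By (6) and the definition of $\lambda_k$,
$$
0\le2\underline\gamma\mu_0\,\frac{f(x^k)-f^*}{\ln^\sigma t_k}\le\lambda_kW_k\le D_k. \tag{12}
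$$
Since $\sum D_k<\infty$ and $\sum1/(t_k\ln t_k)=\infty$, there is an infinite set $K$ of indices along which $(t_k\ln t_k)D_k\to0$. By (12), this proves (11) and shows that $f(x^k)\to f^*$ along $K$.

The sequence $\{x^k\}$ is bounded, by Proposition 3.1(i) and the last term of $E_k(z)$. After shrinking $K$, we may suppose that $x^k\to\bar x\in\mathcal X$ along $K$. Then $\bar x\in S$, because $f$ is lower semicontinuous on $\mathcal X$. So we may take $z=\bar x$ in (8). Using $\|u^k\|^2\le2(k-1)^2\|d^k\|^2+2b^2\|x^k-\bar x\|^2$, we get
$$
E_k(\bar x)\le2t_kD_k+3b^2\|x^k-\bar x\|^2\longrightarrow0\quad\text{along }K.
$$
By Proposition 3.1(i), the whole sequence $E_k(\bar x)$ converges. Hence its limit is $0$.

In particular, $t_k\lambda_kW_k\le2E_k(\bar x)\to0$, and (10) follows from (12). ∎

### 3.4 Sequential convergence

**Theorem 3.2.** *The iterates of the SAPG algorithm converge to a point of $S$, and $\|x^k-x^{k-1}\|=o(1/k)$.*

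*Proof.* The last two terms of $E_k(\bar x)$ tend to zero. Thus $x^k\to\bar x$ and $(k-1)d^k=u^k-b(x^k-\bar x)\to0$. ∎

**Remark 3.1.** The proof requires only $\alpha>2$ because it uses the monotonicity of $\gamma_k\mu_kt_k$, whereas the first energy estimate in [5] uses that of $\gamma_k\mu_k$. This dependence of the threshold on the step sizes is familiar from time scaling [2]. The extraction of $\bar x$ uses that the space is $\mathbb R^n$, which is the setting of [5]. We make no claim about the Hilbert space setting of [3].

### 3.5 Stability

The inexact algorithm of [5] assumes that $L$ is known and allows errors $\epsilon_k\in\mathbb R^n$ in the gradient.

**Algorithm 2 (ISAPG).** In Algorithm 1, take $\gamma_k=L^{-1}$ for all $k$ and replace Step 2 by
$$
x^{k+1}=\operatorname{prox}_{sg}\big(y^k-s(\nabla\tilde c(y^k,\mu_{k+1})+\epsilon_k)\big),\qquad s=L^{-1}\mu_{k+1}.
$$

We keep the notation of Section 3.2, with $\underline\gamma=L^{-1}$. The errors are absorbed by the usual running-maximum argument; compare [17] and [16, Lemma 3.4].

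**Theorem 3.3.** *Suppose that $\sum_{k\ge1}\mu_{k+1}(k+\alpha-1)\|\epsilon_k\|<\infty$. Then, for the ISAPG algorithm:*

- (i) *$\sum_{k\ge1}\mu_k(k+\alpha-2)W_k<\infty$ and $\sum_{k\ge1}(k-1)\|x^k-x^{k-1}\|^2<\infty$;*
- (ii) *$(k-1)^2\|x^k-x^{k-1}\|^2+2L^{-1}\mu_k(k+\alpha-2)^2W_k\to0$;*
- (iii) *Theorems 3.1 and 3.2 remain valid.*

*Proof.* Inequality (5) holds because $\gamma_{k+1}=L^{-1}$, and $x^{k+1}$ now minimizes $Q+\langle\epsilon_k,\cdot\rangle$ over $\mathcal X$. So the right side of (7) gains the term $2s\langle\epsilon_k,w-x^{k+1}\rangle$. The right side of (9) accordingly gains $-\lambda_{k+1}\langle\epsilon_k,u^{k+1}+\delta d^{k+1}\rangle$.

Fix $z\in S$. For $k\ge1$ we have $\|d^{k+1}\|\le\|kd^{k+1}\|\le\|u^{k+1}\|+b\|x^{k+1}-z\|$. Hence
$$
\|u^{k+1}+\delta d^{k+1}\|\le b\|u^{k+1}\|+b\delta\|x^{k+1}-z\|\le\alpha\sqrt{E_{k+1}(z)}.
$$
Put $e_k:=\alpha\lambda_{k+1}\|\epsilon_k\|$, which is summable by assumption. Then
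$$
E_{k+1}(z)+\delta D_{k+1}\le E_k(z)+r_k+e_k\sqrt{E_{k+1}(z)}. \tag{13}
$$
Summing (13), we see that $M_N:=\max_{1\le k\le N}E_k(z)$ satisfies
$$
M_N\le E_1(z)+\sum_{k\ge1}r_k+\sqrt{M_N}\,\sum_{k\ge1}e_k .
$$
Thus $\{M_N\}$ is bounded, and (13) is (9) with another summable remainder. Items (i) and (ii) of Proposition 3.1 follow as before. These items, together with (6) and the definitions, are all that the proofs of Theorems 3.1 and 3.2 use. This proves (iii).

Assertion (i) is $\sum D_k<\infty$. The expression in (ii) equals $\|(k-1)d^k\|^2+t_k\lambda_kW_k$, and both terms were shown to tend to zero in those two proofs. ∎

## 4 An example on the domain condition

We justify Remark 2.1 by showing that Definition 2.1(iii) cannot be imposed on $\mathcal X$ alone.

**Example 4.1.** Let $\mathcal X$ be the closed unit disk in $\mathbb R^2$, $c=0$ and $g=\|\cdot\|$, so that $f^*=0$. Take $\alpha=4$ and $\gamma_0=\mu_0=1$. We construct $\tilde c$ for which Algorithm 1 produces
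$$
x^k=\big(\cos\tfrac{k\pi}3,\ \sin\tfrac{k\pi}3\big),\qquad k\ge0.
$$
Define $y^k$ from these points by (3), with $x^{-1}=x^0$, and put $p^k:=(y^k-3x^{k+1})/\mu_{k+1}$. For $k\ge1$ we have $x^k-x^{k-1}=x^{k+1}$, so $y^k=x^k+\beta_kx^{k+1}$ with $\beta_k=\frac{k-1}{k+3}$. Consequently, for $k\ge13$,
$$
\langle y^k,x^{k+1}\rangle=\tfrac12+\beta_k\ge\tfrac54,\qquad \|x^{k+1}-y^k\|^2=1-\beta_k+\beta_k^2\le1. \tag{14}
$$

Let $h_k(x):=\chi_k(x)\langle p^k,x-y^k\rangle$, where $\chi_k\equiv1$ for $k<13$. For $k\ge13$, let $\chi_k$ be a smooth cutoff equal to $1$ near $y^k$. Since $\|y^k\|\ge\frac54$, its support can be taken so small that $|h_k|\le1/k$ everywhere and $h_k=0$ on $\{\|x\|\le\frac98\}$. Set $\tilde c(\cdot,\mu_{k+1}):=h_k$ for $k\ge0$, interpolate linearly in $\mu$, and set $\tilde c(\cdot,\mu):=h_0$ for $\mu\ge\mu_1$.

Each $\tilde c(\cdot,\mu)$ is smooth on $\mathbb R^2$ and affine on $\mathcal X$. As $\mu\downarrow0$, it tends to $0$ uniformly and eventually vanishes on a fixed neighborhood of $\mathcal X$. Only finitely many $h_k$ are nonzero on the compact set $\mathcal X$, so Definition 2.1(ii) holds as well. Thus $\tilde c$ satisfies every condition of [5, Definition 2.1] as literally stated, including gradient consistency.

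With $\gamma_{k+1}=1$, formula (4) returns $\operatorname{prox}_{\mu_{k+1}g}(3x^{k+1})=x^{k+1}$, since $\mu_{k+1}<1$. For $k<13$, test (5) holds because $h_k$ is affine. For $k\ge13$, it reads
$$
0\le2\big(\langle y^k,x^{k+1}\rangle-1\big)-\tfrac12\|x^{k+1}-y^k\|^2,
$$
which follows from (14). The iterates therefore cycle through six points, and $f(x^k)-f^*=1$ for every $k$.

## 5 Conclusions

The rate $o(\ln^\sigma k/k)$ and the convergence of the iterates of the SAPG algorithm both follow from one fact: the energy (8), anchored at a suitable minimizer, tends to zero. Proving this takes one application of the proximal gradient inequality and one convergent subsequence. Gradient errors change only the summable remainder in the energy inequality, and the whole argument holds for $\alpha>2$.
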